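# Win counts and the schedule give a good ranking for incomplete tournaments of small independence number

Claude

*Autonomous unpublished manuscript*

## Abstract

Coppersmith, Fleischer and Rudra proved that ordering the players of a round robin by their wins is a 5-approximation for feedback arc set. We ask how well one can rank, knowing only the schedule and the win counts, when the schedule is not a round robin. Suppose that the schedule has independence number at most $\alpha$ and that no pair plays more than $b$ games. We show that the best worst-case approximation ratio, with no limit on running time, is $\Theta(\alpha\sqrt b)$, whatever the number of players. The upper bound follows from an extension of the Diaconis–Graham inequality to such schedules. We also give a randomized polynomial-time algorithm with expected ratio $O(\alpha^2b^{3/2})$. On unweighted tournaments this algorithm is ordering by wins.

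## 1 Introduction

In many leagues some teams meet several times and others never meet. At the end of the season we are handed the list of fixtures and the table of wins, but not the individual results. Can we rank the teams so that the number of upsets is close to the least possible?

For a round robin, Coppersmith, Fleischer and Rudra [2] showed that sorting the table is within a factor 5 of the optimum, and that their analysis is tight. For other schedules sorting has no guarantee. Take two divisions of three teams, each playing a round robin with transitive results, and add one game in which the last team of the first division beats the first team of the second. Some ranking has no upsets. Yet the winner of the extra game has record 1–2 and the loser has record 2–1. The question is whether the table has lost the necessary information, or whether sorting merely fails to extract it.

A *schedule* on a set $V$ of players specifies a nonnegative integer $g_{uv}=g_{vu}$, the number of games between $u$ and $v$, with $g_{vv}=0$. Two players are *adjacent* if they play at least once. For positive integers $\alpha$ and $b$, an *$(\alpha,b)$-schedule* is one in which $g_{uv}\le b$ for all pairs and any $\alpha+1$ players include two adjacent ones. The round robin is the case $\alpha=b=1$. A league of $k$ divisions, in which all pairs within a division meet, has independence number at most $k$ however the other games are arranged.

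An *outcome* consists of weights $w_{uv}\ge0$ with $w_{uv}+w_{vu}=g_{uv}$. Here $w_{uv}$ is the number of wins of $u$ over $v$, and it may be fractional. The feedback arc set problem asks for an ordering of $V$ that minimizes the weight of the backedges. A *score rule* is a procedure, possibly randomized, that computes an ordering from the schedule and the total wins of each player.

When the individual results are available, feedback arc set can be approximated within $O(\log n\log\log n)$ on general $n$-vertex digraphs [5, 14]. On tournaments there are simple constant-factor algorithms [1] and an approximation scheme [10]. Bounded independence number is a standard relaxation of completeness; see [9] for feedback vertex set in this setting.

Less is known when only the totals are available. Ghosh, Kuchlous, Mehra and Mukhopadhyay [7] show that the underlying graph and the indegrees determine exactly those properties of a digraph that are invariant under reversing cycles. Their results also imply that the indegrees of a tournament do not approximate the *size* of its minimum feedback arc set within a factor $o(n)$. We know of no earlier study of the approximation ratio of score rules on incomplete schedules.

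We determine this ratio up to a constant factor. The rule NEAREST-INDEG outputs an ordering whose table, had there been no upsets, would be closest in $\ell_1$ to the observed table. On $(\alpha,b)$-schedules its ratio is at most $1+2200\,\alpha\sqrt b$ (Theorem 1). No score rule, even a randomized one, has a ratio below $\alpha\sqrt b/3$ on all such schedules (Theorem 4). We do not know how to attain the optimal order in polynomial time. We give a polynomial-time score rule, RAND-INDEG, whose expected ratio is at most $1+2200\,\alpha^2b^{3/2}$ (Theorem 3). We have not optimized the constants.

The deduction of Theorem 1 follows [2], where the key tool is the inequality of Diaconis and Graham [4] between the Kendall and footrule distances. Kumar and Vassilvitskii [12] introduced versions of these distances with weights on pairs, and proved them equivalent when the weights form a metric. The numbers $g_{uv}$ need not satisfy the triangle inequality. Our main technical result, Theorem 2, compares the two distances for every $(\alpha,b)$-schedule, with the optimal order of dependence on both parameters.

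Our polynomial-time rule approximates a problem that Cordasco, Gargano, Rescigno and Vaccaro [3] call *targeting with partial incentives*. They show that it is hard to approximate in general, and they solve it on trees and complete graphs. As a by-product we obtain a randomized $\alpha$-approximation for it on graphs of independence number $\alpha$ (Lemma 4 with $b=1$).

Section 2 sets up notation. Sections 3 and 4 analyze the two rules, Section 5 gives the lower bound, and Section 6 lists open problems.

## 2 Preliminaries

Fix an $(\alpha,b)$-schedule and an outcome, and write $x_+=\max\{x,0\}$. The indegree of $v$ is $\operatorname{In}(v)=\sum_u w_{uv}$, its number of losses. Given the schedule, the losses and the wins determine each other. For an ordering $\sigma$ of $V$, let

$$
B_\sigma=\sum_{u,v:\ \sigma(u)>\sigma(v)}w_{uv},\qquad \operatorname{In}_\sigma(v)=\sum_{u:\ \sigma(u)<\sigma(v)}g_{uv}.
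$$

Thus $B_\sigma$ is the weight of the backedges, and $\operatorname{In}_\sigma(v)$ is the number of games that $v$ would lose if every game agreed with $\sigma$. We write $\mathcal O$ for an ordering that minimizes $B_\sigma$.

The Kendall and footrule distances relative to the schedule are

$$
\mathcal K(\sigma,\rho)=\sum_{\substack{u,v:\ \sigma(u)<\sigma(v)\\ \rho(u)>\rho(v)}}g_{uv},\qquad 
\mathcal F(\sigma,\rho)=\sum_v|\operatorname{In}_\sigma(v)-\operatorname{In}_\rho(v)|.
$$

For the round robin these are the usual distances, and $\mathcal K\le\mathcal F$ by [4].

Two observations of [2] carry over to every schedule. First, $\operatorname{In}(v)-\operatorname{In}_\sigma(v)$ is the weight of the backedges entering $v$ minus the weight of those leaving $v$. These differences sum to zero, so

$$
\sum_v(\operatorname{In}(v)-\operatorname{In}_\sigma(v))_+=\sum_v(\operatorname{In}_\sigma(v)-\operatorname{In}(v))_+\le B_\sigma. \tag{1}
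$$

Second, reversing the relative order of $u$ and $v$ changes the cost of that pair by at most $g_{uv}$. Hence

$$
B_\rho\le B_\sigma+\mathcal K(\sigma,\rho). \tag{2}
$$

We also need the theorem of Greene and Kleitman [8]. In a finite partially ordered set, let $a_\ell$ be the largest size of a subset containing no chain of $\ell+1$ elements. Then, for every $\ell\ge1$,

$$
a_\ell=\min_{\mathcal C}\sum_{C\in\mathcal C}\min\{|C|,\ell\}, \tag{3}
$$

where $\mathcal C$ ranges over the partitions of the set into chains.

## 3 The rule NEAREST-INDEG

NEAREST-INDEG returns an ordering $\mathcal A$ that minimizes $\sum_v|\operatorname{In}_{\mathcal A}(v)-\operatorname{In}(v)|$, with ties broken arbitrarily. For a round robin, sorting by indegree gives such an ordering [2, Lemma 2].

**Theorem 1** *For every outcome of an $(\alpha,b)$-schedule, $B_{\mathcal A}\le(1+2200\,\alpha\sqrt b)\,B_{\mathcal O}$.*

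This is a consequence of the following inequality.

**Theorem 2** *For every $(\alpha,b)$-schedule and all orderings $\sigma$ and $\rho$,*

$$
\mathcal K(\sigma,\rho)\le 550\,\alpha\sqrt b\;\mathcal F(\sigma,\rho).
$$

**Proof of Theorem 1:** By (1), the $\ell_1$ distance from $\operatorname{In}_{\mathcal O}$ to $\operatorname{In}$ is at most $2B_{\mathcal O}$. By the choice of $\mathcal A$, the same holds for $\operatorname{In}_{\mathcal A}$. So $\mathcal F(\mathcal O,\mathcal A)\le4B_{\mathcal O}$. Now apply (2) and Theorem 2. ∎

For the rest of this section fix $\sigma$ and $\rho$. Let $H$ be the digraph on $V$ that has $g_{uv}$ parallel arcs from $u$ to $v$ whenever $\sigma(u)<\sigma(v)$ and $\rho(u)>\rho(v)$. It is acyclic and has $\mathcal K(\sigma,\rho)$ arcs. Since $\sigma$ increases and $\rho$ decreases along every path, $H$ has the following property.

> (∗) If $H$ has a path from $u$ to $v$, and $u$ and $v$ are adjacent in the schedule, then $H$ has an arc from $u$ to $v$.

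Let $d^+$ and $d^-$ denote outdegree and indegree in $H$. Then $d^-(v)-d^+(v)=\operatorname{In}_\sigma(v)-\operatorname{In}_\rho(v)$, and so

$$
Y:=\sum_v(d^-(v)-d^+(v))_+=\tfrac12\mathcal F(\sigma,\rho).
$$

An *$\ell$-labelling* is a map $\phi:V\to\{0,\dots,\ell\}$ that does not decrease along any arc. The *stretch* of an arc from $u$ to $v$ is $\phi(v)-\phi(u)$. For every $\ell$-labelling,

$$
\sum_{e\in H}\operatorname{stretch}(e)=\sum_v\phi(v)\,(d^-(v)-d^+(v))\le\ell Y. \tag{4}
$$

Order the arcs of $H$ by putting $e<f$ if there is a path, possibly of length zero, from the head of $e$ to the tail of $f$. From now on, chains and the numbers $a_\ell$ refer to this partial order. Disjoint chains share no arc, although they may share vertices. Given an $\ell$-labelling, a *ladder* is a chain $e_1<\dots<e_\ell$ in which each $e_i$ goes from label $i-1$ to label $i$.

The plan is to show that a large $H$ has many disjoint ladders. By (∗) and the bound on the independence number, long ladders force arcs that skip labels, and (4) limits the number of such arcs. Three lemmas make this precise.

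**Lemma 1** *For every $\ell\ge1$ we have $a_\ell\le\ell Y$, and some $\ell$-labelling has at least $a_{\ell+1}-a_\ell$ disjoint ladders.*

**Lemma 2** *Let $s$ be a positive integer and let $\ell\ge40\alpha s$. If an $\ell$-labelling has $R$ disjoint ladders, then*

$$
R\le\frac{4b\,\ell\,Y}{\alpha s^3}.
$$

The difficulty in Lemma 2 is that a single arc between two busy vertices may serve many ladders at once. The third lemma lets us avoid such pairs of vertices. Given reals $c_1,\dots,c_{2m}$, call $\{2j-1,2j\}$ the $j$th *link*. We say that link $j$ *shields* the positions $p<q$ if

$$
p\le 2j-1,\qquad 2j\le q,\qquad c_p+c_q\le c_{2j-1}+c_{2j}.
$$

**Lemma 3** *For any reals $c_1,\dots,c_{2m}$ there is a set of at least $m/10$ positions, at most one from each link, such that every two of them are shielded by some link.*

We first derive the inequality. The final summation resembles the analysis of unit-capacity flows by Even and Tarjan [6].

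**Proof of Theorem 2:** Let $s\ge2$. For each of the $40\alpha$ values of $\ell$ with $40\alpha s\le\ell<40\alpha(s+1)$, Lemmas 1 and 2 give

$$
a_{\ell+1}-a_\ell\le160\,bY\,\frac{s+1}{s^3}\le\frac{160\,bY}{s(s-1)}.
$$

Put $s_0=\lceil13\sqrt b\rceil+1$. Since $a_\ell=\mathcal K(\sigma,\rho)$ for large $\ell$,

$$
\begin{aligned}
\mathcal K(\sigma,\rho)&=a_{40\alpha s_0}+\sum_{\ell\ge40\alpha s_0}(a_{\ell+1}-a_\ell)\\
&\le40\alpha Y\Big(s_0+\frac{160\,b}{s_0-1}\Big)\\
&\le40\alpha Y\Big(15+\frac{160}{13}\Big)\sqrt b\ \le\ 1100\,\alpha\sqrt b\,Y.
\end{aligned}
$$

As $Y=\mathcal F(\sigma,\rho)/2$, the theorem follows. ∎

We now prove Lemmas 1 and 2. Lemma 3 is proved in Appendix A.

**Proof of Lemma 1:** Let $A$ be a set of $a_\ell$ arcs with no chain of size $\ell+1$. Let $\phi(v)$ be the largest number of arcs of $A$ on a path ending at $v$. This is an $\ell$-labelling in which every arc of $A$ has stretch at least 1. Hence $a_\ell\le\ell Y$ by (4).

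Take a partition $\mathcal C$ that attains the minimum in (3). For each $C\in\mathcal C$ we have $|A\cap C|\le\min\{|C|,\ell\}$. Both sides sum to $a_\ell$, so equality holds for every $C$. Also,

$$
a_{\ell+1}\le\sum_{C\in\mathcal C}\min\{|C|,\ell+1\}=a_\ell+|\{C\in\mathcal C:|C|>\ell\}|.
$$

So at least $a_{\ell+1}-a_\ell$ of the disjoint chains $A\cap C$ have exactly $\ell$ arcs. Along such a chain the labels never decrease, every arc has positive stretch, and all labels lie in $\{0,\dots,\ell\}$. It is therefore a ladder. ∎

**Proof of Lemma 2:** Let $\phi$ be the labelling, assume $R\ge1$, and put $m=20\alpha$. Fix levels $1\le\ell_1<\dots<\ell_m\le\ell$, which we will choose at the end. From each ladder, record the sequence of $2m$ vertices

$$
\operatorname{tail}(e_{\ell_1}),\ \operatorname{head}(e_{\ell_1}),\ \dots,\ \operatorname{tail}(e_{\ell_m}),\ \operatorname{head}(e_{\ell_m}).
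$$

The vertex in position $p$ always has label $\lambda_p$, where $\lambda_{2i-1}=\ell_i-1$ and $\lambda_{2i}=\ell_i$. Let $D_p(u)$ count the ladders with $u$ in position $p$. Let $D_p(u,v)$ count those that also have $v$ in position $p+1$. The ladders are disjoint, so

$$
D_{2j-1}(u,v)\le b\qquad\text{for all } j,u,v. \tag{5}
$$

*Mixing the ladders.* Define a Markov chain $X_1,\dots,X_{2m}$ by

$$
\Pr[X_1=u]=\frac{D_1(u)}R,\qquad \Pr[X_{p+1}=v\mid X_p=u]=\frac{D_p(u,v)}{D_p(u)}.
$$

By induction, $\Pr[X_p=u]=D_p(u)/R$ for every $p$. Moreover $\phi(X_p)=\lambda_p$, and $H$ has a path from $X_p$ to $X_q$ whenever $p<q$. Shielding will refer to the random numbers $c_p=\log D_p(X_p)$.

We claim that for all $p\le2j-1$ and $q\ge2j$, and all vertices $z,z'$,

$$
\Pr[X_p=z,\ X_q=z',\ \text{link } j\text{ shields }p,q]\le\frac bR. \tag{6}
$$

Consider $u,v$ for which the event $(X_p,X_{2j-1},X_{2j},X_q)=(z,u,v,z')$ has positive probability. By the Markov property, this probability is

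$$
\frac{D_{2j-1}(u,v)}R\,\Pr[X_p=z\mid X_{2j-1}=u]\,\Pr[X_q=z'\mid X_{2j}=v].
$$

By Bayes' rule it equals

$$
\frac{D_{2j-1}(u,v)}R\cdot\frac{D_p(z)\,D_q(z')}{D_{2j-1}(u)\,D_{2j}(v)}\cdot\Pr[X_{2j-1}=u\mid X_p=z]\,\Pr[X_{2j}=v\mid X_q=z'].
$$

The first factor is at most $b/R$ by (5). The second is at most 1 exactly when link $j$ shields $p,q$. The remaining product sums to at most 1 over $u$ and $v$. This proves (6).

*Counting arcs.* For every realization of the Markov chain, Lemma 3 gives $2\alpha$ positions in distinct links, every two of which are shielded. A whole link lies between any two of these positions, so their vertices have different labels and are distinct. Among these $2\alpha$ vertices at least $\alpha$ pairs are adjacent, since otherwise deleting one vertex from each adjacent pair would leave more than $\alpha$ independent vertices. By (∗), each adjacent pair is joined by an arc of $H$.

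Let $E$ be the set of ordered pairs $(z,z')$ joined by at least one arc of $H$. For $(z,z')\in E$, let $N(z,z')$ count the triples $(p,j,q)$ such that $p$ and $q$ lie in different links and

$$
p\le2j-1,\qquad 2j\le q,\qquad\lambda_p=\phi(z),\qquad\lambda_q=\phi(z').
$$

We have just seen that at least $\alpha$ of the corresponding events in (6) always occur. Taking expectations,

$$
\alpha\le\frac bR\sum_{(z,z')\in E}N(z,z'). \tag{7}
$$

*Choosing the levels.* Choose the $\ell_i$ independently, with $\ell_i$ uniform in $\{2s(i-1)+1,\dots,2s(i-1)+s\}$. This is allowed because $2sm\le\ell$. Both labels of link $i$ then lie in the interval $J_i=[2s(i-1),\,2s(i-1)+s]$, and these intervals are disjoint.

Fix $(z,z')\in E$. We have $N(z,z')=0$ unless $\phi(z)\in J_i$ and $\phi(z')\in J_k$ for some $i<k$. In that case

$$
\phi(z')-\phi(z)\ge2s(k-i)-s\ge s(k-i).
$$

There are four ways to choose $p$ in link $i$ and $q$ in link $k$. They admit $k-i+1$, $k-i$, $k-i$ and $k-i-1$ values of $j$, a total of $4(k-i)$. For each choice, the probability that $\lambda_p=\phi(z)$ and $\lambda_q=\phi(z')$ is at most $1/s^2$. So in all cases

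$$
\mathbb E\,N(z,z')\le\frac{4(\phi(z')-\phi(z))}{s^3}.
$$

Averaging (7) over the levels and using (4) gives $\alpha\le4b\ell Y/(Rs^3)$, as required. ∎

## 4 A polynomial-time algorithm

RAND-INDEG builds an ordering from the front. It first rounds each $\operatorname{In}(v)$ at random to an integer $t(v)\in\{\lfloor\operatorname{In}(v)\rfloor,\lceil\operatorname{In}(v)\rceil\}$ with mean $\operatorname{In}(v)$. When $U$ is the set of players not yet placed, the *deficit* of $v\in U$ is

$$
\delta(v)=t(v)-\sum_{u\notin U}g_{uv}.
$$

This is the number of losses of $v$ that the players already placed cannot account for. The next player is chosen as follows.

1. If some deficit is at most 0, place a player of smallest deficit.
2. Otherwise, scan $U$ in nondecreasing order of deficit, and put a player in the set $I$ if it is adjacent to no player already in $I$. Place one $u\in I$, chosen with probability proportional to $1/\delta(u)$.

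On an unweighted tournament $I$ is a single player of smallest indegree, so the algorithm orders by wins. Step 1 is the known greedy method for acyclic orientations with lower bounds on the indegrees (see [11]). Choosing with probability inversely proportional to cost is an idea from Pitt's vertex cover algorithm [13].

**Theorem 3** *For every outcome of an $(\alpha,b)$-schedule, the ordering $\mathcal R$ returned by RAND-INDEG satisfies*

$$
\mathbb E\,B_{\mathcal R}\le(1+2200\,\alpha^2b^{3/2})\,B_{\mathcal O}.
$$

Define the *shortfall* of an ordering $\sigma$ to be $P(\sigma)=\sum_v(t(v)-\operatorname{In}_\sigma(v))_+$. For $b=1$, minimizing it is the problem of targeting with partial incentives [3].

**Lemma 4** *For an $(\alpha,b)$-schedule and any fixed integers $t(v)\le\sum_ug_{uv}$, Steps 1 and 2 produce an ordering $\mathcal R$ with*

$$
\mathbb E\,P(\mathcal R)\le(2b-1)\,\alpha\,\min_\sigma P(\sigma).
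$$

**Proof of Theorem 3:** The rounded values satisfy the hypothesis of Lemma 4. For an integer $k$, the functions $(x-k)_+$ and $(k-x)_+$ are linear between consecutive integers, so rounding preserves their expectations. By (1),

$$
\mathbb E\,P(\mathcal O)\le B_{\mathcal O},\qquad\mathbb E\sum_v(\operatorname{In}_{\mathcal O}(v)-t(v))_+\le B_{\mathcal O}.
$$

Furthermore,

$$
\tfrac12\mathcal F(\mathcal O,\mathcal R)=\sum_v(\operatorname{In}_{\mathcal O}(v)-\operatorname{In}_{\mathcal R}(v))_+\le\sum_v(\operatorname{In}_{\mathcal O}(v)-t(v))_++P(\mathcal R).
$$

Applying Lemma 4 for each value of $t$ gives

$$
\mathbb E\,\mathcal F(\mathcal O,\mathcal R)\le2\big(1+(2b-1)\alpha\big)B_{\mathcal O}\le4\alpha b\,B_{\mathcal O}.
$$

The theorem now follows from (2) and Theorem 2. ∎

For a round robin one can use $\mathcal K\le\mathcal F$ in the last step, which recovers the factor 5 of [2].

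**Proof of Lemma 4:** Charge $\delta(u)_+$ when $u$ is placed. The charges add up to $P(\mathcal R)$. For an ordering $\tau$ of the unplaced set $U$, put

$$
y(v)=\Big(\delta(v)-\sum_{u\in U:\ \tau(u)<\tau(v)}g_{uv}\Big)_+,
$$

and let $M(U)$ be the minimum of $\sum_{v\in U}y(v)$ over $\tau$. Then $M(V)=\min_\sigma P(\sigma)$ and $M(\emptyset)=0$. It suffices to show that, in each step, the expected charge is at most $(2b-1)\alpha$ times the expected decrease of $M$.

Among the optimal orderings of $U$, fix one, $\tau=(x_1,x_2,\dots)$, for which $(\delta(x_1),\delta(x_2),\dots)$ is lexicographically smallest. Suppose that $u$ is placed and deleted from $\tau$. The term $y(u)$ disappears. The terms after $u$ are unchanged, and each earlier term $y(v)$ falls by $\min\{y(v),g_{uv}\}$. So $M$ decreases by at least

$$
\gamma(u)=y(u)+\sum_{v:\ \tau(v)<\tau(u)}\min\{y(v),g_{uv}\}\ \ge0.
$$

This settles Step 1, where the charge is zero. In Step 2 all deficits are positive integers, and we claim that

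$$
\sum_{u\in I}\frac{\gamma(u)}{\delta(u)}\ge\frac1{2b-1}. \tag{8}
$$

Call $v$ *heavy* if $y(v)\ge b$. The last player of $\tau$ has $y=0$, by the hypothesis on $t$. So there is a $k\ge0$ such that $x_1,\dots,x_k$ are heavy and $x_{k+1}$ is not.

For $i\le k$, swapping $x_i$ and $x_{i+1}$ lowers $y(x_i)$ by exactly $g_{x_ix_{i+1}}$ and raises $y(x_{i+1})$ by at most that amount. The new ordering is still optimal, so the choice of $\tau$ implies $\delta(x_i)\le\delta(x_{i+1})$. Therefore

$$
\delta(x_1)\le\dots\le\delta(x_{k+1})\le y(x_{k+1})+bk\le b-1+bk.
$$

Let $S=\{x_1,\dots,x_{\max\{k,1\}}\}$. Every $x\in S$ has $\delta(x)\le(2b-1)|S|$. It also has $y(x)\ge1$, because either $x$ is heavy, or $x=x_1$ and $y(x)=\delta(x)$.

If some $u\in I$ belongs to $S$, then all players before $u$ are heavy and $y(u)>0$. This gives $\gamma(u)=\delta(u)$, and (8) holds.

Otherwise every member of $I$ comes after all of $S$ in $\tau$. By the construction of $I$, each $x\in S$ is adjacent to some $u\in I$ with $\delta(u)\le\delta(x)$, and $x$ contributes at least 1 to $\gamma(u)$. So the left side of (8) is at least $\sum_{x\in S}1/\delta(x)\ge1/(2b-1)$. This proves (8).

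Finally, let $Q=\sum_{u\in I}1/\delta(u)$. The expected charge in Step 2 is $|I|/Q\le\alpha/Q$, since $I$ is independent. By (8), the expected decrease of $M$ is at least $1/((2b-1)Q)$. ∎

## 5 A Lower Bound for Score Rules

**Theorem 4** *For all positive integers $\alpha$ and $b$ there are arbitrarily large $(\alpha,b)$-schedules with the following property. For every score rule, deterministic or randomized, there is an integer outcome with $B_{\mathcal O}>0$ on which the expected cost of the rule is at least $\frac13\alpha\sqrt b\,B_{\mathcal O}$.*

Thus Theorem 1 is optimal up to a constant factor. So is Theorem 2, since a bound of smaller order there would improve Theorem 1. The construction seats the players on a circle, so that the table cannot distinguish clockwise results from counterclockwise ones.

**Proof:** Let $r=\lfloor\sqrt b\rfloor$ and $L=(\alpha+1)(r+1)-1$. Note that $L\ge2r+1$ and $L>\alpha\sqrt b$. A *block* has the integers modulo $L$ as its players. Players $i$ and $i+1$ play $b$ games, and players $i$ and $i+d$ play one game for $2\le d\le r$. There are no other games inside a block. Cyclically consecutive members of an independent set are at least $r+1$ apart, so such a set has at most $\lfloor L/(r+1)\rfloor=\alpha$ members.

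Take any number $N$ of blocks, and let players in different blocks meet once. This is an $(\alpha,b)$-schedule. We define two outcomes $w$ and $w'$. In both, a game between blocks is won by the player from the earlier block. Inside a block, for $1\le d\le r$, player $i$ wins all games against $i+d$ under $w$ and loses them all under $w'$. In either outcome each player loses $b+r-1$ games inside its block. So a score rule has the same output distribution on $w$ and $w'$.

List the blocks in order, each as $0,1,\dots,L-1$ for $w$ and in reverse for $w'$. The cost per block is

$$
b+\sum_{d=2}^rd=b-1+\frac{r^2+r}2\le\frac32(b+r-1).
$$

Both outcomes contain directed cycles, so both have $0<B_{\mathcal O}\le\frac32N(b+r-1)$.

On the other hand, for any ordering, each of the $NL(b+r-1)$ games inside the blocks is an upset in exactly one of the two outcomes. On one of them the rule therefore has expected cost at least $\frac12NL(b+r-1)$. The ratio is at least $L/3>\alpha\sqrt b/3$. ∎

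## 6 Conclusions and Open problems

The best ratio of a score rule on $(\alpha,b)$-schedules is $\Theta(\alpha\sqrt b)$, while our polynomial-time guarantee is $O(\alpha^2b^{3/2})$. The main open problem is whether the optimal order can be reached in polynomial time. By the proof of Theorem 3, it would suffice to approximate the minimum shortfall within an absolute constant. Even an algorithm that is polynomial for each fixed $\alpha$ and $b$ would be of interest.

The constant in Theorem 2 is surely far from the truth. For $\alpha=b=1$ the best possible coefficient of $\mathcal F$ is 1 [4]. We do not know its value for $\alpha=2$ and $b=1$.

## References

[1] N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: ranking and clustering. *Journal of the ACM*, 55(5), 2008.

[2] D. Coppersmith, L. Fleischer, and A. Rudra. Ordering by weighted number of wins gives a good ranking for weighted tournaments. In *Proceedings of SODA*, 2006.

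[3] G. Cordasco, L. Gargano, A. A. Rescigno, and U. Vaccaro. Optimizing spread of influence in weighted social networks via partial incentives. arXiv:1512.06372, 2015.

[4] P. Diaconis and R. Graham. Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society, Series B*, 39(2):262–268, 1977.

[5] G. Even, J. Naor, B. Schieber, and M. Sudan. Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica*, 20(2):151–174, 1998.

[6] S. Even and R. E. Tarjan. Network flow and testing graph connectivity. *SIAM Journal on Computing*, 4(4):507–518, 1975.

[7] P. Ghosh, S. Kuchlous, S. Mehra, and S. Mukhopadhyay. The power of the score sequence of a tournament. arXiv:2607.15260, 2026.

[8] C. Greene and D. J. Kleitman. The structure of Sperner $k$-families. *Journal of Combinatorial Theory, Series A*, 20(1):41–68, 1976.

[9] S. Gupta, S. Modak, S. Saurabh, and S. Seetharaman. Quick-sort style approximation algorithms for generalizations of feedback vertex set in tournaments. arXiv:2402.06407, 2024.

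[10] C. Kenyon-Mathieu and W. Schudy. How to rank with few errors. In *Proceedings of STOC*, 2007.

[11] Z. Király and D. Pálvölgyi. Acyclic orientations with degree constraints. arXiv:1806.03426, 2018.

[12] R. Kumar and S. Vassilvitskii. Generalized distances between rankings. In *Proceedings of WWW*, 2010.

[13] L. Pitt. A simple probabilistic approximation algorithm for vertex cover. Technical report, Yale University, 1985.

[14] P. Seymour. Packing directed circuits fractionally. *Combinatorica*, 15(2):281–288, 1995.

## A Proof of Lemma 3

Call $h_j=(c_{2j-1}+c_{2j})/2$ the *height* of link $j$. We prove by induction on $m\ge1$ that the set $Z$ of positions can be chosen so that, in addition,

$$
|Z|\ge\frac{m+5}{10}\qquad\text{and}\qquad c_p\le\max_jh_j\ \text{ for all }p\in Z.
$$

If $m\le5$, take the position of smaller value in any one link.

Let $m\ge6$. Repeatedly delete a highest remaining link. Stop as soon as the deleted link is neither the first nor the last of the remaining links, and in any case stop after five deletions.

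*Case 1: the last deleted link $j$ was neither first nor last.* The remaining links form two intervals, one on each side of $j$. Their sizes satisfy $m_1,m_2\ge1$ and $m_1+m_2\ge m-5$. Apply the induction hypothesis to each interval and take the union of the two sets. All chosen values are at most $h_j$, so link $j$ shields any two chosen positions on opposite sides of it. The union has at least $(m_1+m_2+10)/10\ge(m+5)/10$ elements.

*Case 2: all five deletions were at the ends.* The remaining interval has $m-5\ge1$ links, and the induction hypothesis gives a set $Z'$ in it with $|Z'|\ge m/10$. It is enough to add one position $q$.

Three of the deleted links lie on the same side of the remaining interval. The statement is invariant under reversing the sequence, so assume that they lie on the right, and call them $i<j<k$. Link $i$ was a highest link when it was deleted, so $c_p\le h_i$ for all $p\in Z'$.

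If $c_{2j-1}\le h_i$, take $q=2j-1$. Then link $i$ shields $p$ and $q$ for every $p\in Z'$, and $c_q\le h_i$.

Otherwise $c_{2j}<2h_j-h_i$. Let $q$ be a position of smallest value among $2j$, $2k-1$ and $2k$. Then $c_q\le h_k$, and for every $p\in Z'$,

$$
c_p+c_q\le h_i+c_{2j}<2h_j.
$$

So link $j$ shields $p$ and $q$. In both subcases $Z=Z'\cup\{q\}$ has all the required properties. ∎
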